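\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{A}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\avg}{\operatorname{avg}}

\title[GMFG equations with density dependent costs]
{On the Graphon Mean Field Game Equations with Quadratic Control Cost and Density Dependent Performance Functions: The Critical Growth Exponent Is Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Graphon Mean Field Game equations on the torus with quadratic control cost and a running cost which is bounded below and depends pointwise on the graphon weighted density. If this cost is locally Lipschitz and grows at most like a power $\gamma<4$ of the density, then for smooth data a classical solution exists in every dimension, on every horizon and for every graphon with bounded degrees. For each $\gamma>4$, in every dimension, we construct a smooth nonnegative cost of growth at most $\gamma$, depending also on time, state and cluster, for which there is no classical solution. The case $\gamma=4$ is left open.
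\end{abstract}
\maketitle

\section{Introduction}
In Mean Field Game (MFG) theory \cite{HMC06, LL07}, the equilibrium of a large population is described by a Hamilton-Jacobi-Bellman (HJB) equation coupled with a Fokker-Planck-Kolmogorov (FPK) equation. The Graphon MFG (GMFG) equations of Caines and Huang \cite{CH21} contain one such pair for each cluster $\alpha\in[0,1]$ of a network, and the pairs are coupled through a graphon $g(\alpha,\beta)$.

Caines, Ho, Huang, Jian and Song \cite{CHHJS} study the classical solvability of these equations for quadratic control cost by means of the Hopf-Cole transform. They require the running cost and its spatial gradient to be bounded uniformly over all population distributions, and they explain that their fixed point argument depends on such a bound. This excludes the basic model of crowd aversion, in which an agent at $x$ pays an unbounded function $F$ of the density of its neighbours at $x$,
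$$z(t,\alpha,x)=\int_0^1 g(\alpha,\beta)\mu(t,\beta,x)\,d\beta .$$
In this paper we determine how fast $F$ may grow. We keep the dynamics and the control cost of \cite{CHHJS}, take smooth data on $\T^d$, and assume that $F$ is locally Lipschitz with $-C\le F\le C(1+|z|^\gamma)$.
\begin{itemize}
\item If $\gamma<4$, a classical solution exists for every dimension, every horizon and every measurable graphon with bounded degrees (Theorem \ref{t:exist}). No monotonicity, symmetry, variational structure or smallness is needed.
\item If $\gamma>4$, then for every dimension and horizon there is a smooth $F=F(t,\alpha,x,z)\ge0$ for which no classical solution exists, already for the constant graphon (Theorem \ref{t:non}).
\end{itemize}

Existence results for graphon games with nonlocal costs include \cite{CH21, CCGL22, LS23}. Djete \cite{Dj26} derives the dependence on $z$ from finite games, and proves existence for general dynamics under the assumption that the coefficients are bounded. Unbounded local costs have mostly been studied for one population. For the purely quadratic Hamiltonian, Cardaliaguet, Lasry, Lions and Porretta \cite[Theorem 4.1]{CLLP12} need no growth restriction. For general Hamiltonians see \cite{GPS15, CG21}. When the Hamiltonian has quadratic growth, Cirant and Goffi \cite{CG21} allow $\gamma<2/(d-2)_+$ for increasing costs, and $\gamma<2/d$ without monotonicity or a lower bound. Models with several populations are considered in \cite{LW11, ABC17, DN24}. For general non-monotone costs we know of no earlier existence theorem with a dimension independent range of growth, even for two populations.

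The main difficulty is that the cost of one cluster is produced by the others. For one population, a large value function at a point forces a small density there, and this limits the cost. On a network the mechanism is lost, because the other clusters can form dense moving walls. The following heuristic explains the exponent. To form a wall of thickness $1/S$ and density $S$, and to carry it around the torus at speed $S$, its members each pay an amount of order $S$. To cross the wall, an outsider pays $S^{-1}\sqrt{S^\gamma}$. Thus walls can force the formation of still more expensive walls when $\gamma/2-1>1$.

The existence proof shows that no other configuration does better, in any dimension. Its main tool is Lemma \ref{l:weight}, which builds from an arbitrary density flow a second flow, of controlled kinetic energy, that is roughly the reciprocal of the first. The construction uses a weight in the spirit of Coifman and Rochberg \cite{CR80}. We also use the factorization of the density from \cite{Gu12, CLLP12}, the action functional of Schr\"odinger bridges \cite{CGP16}, truncations of the density as in \cite{Po15}, and a level set argument of De Giorgi-Moser type \cite{Mo64}.

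Section \ref{s:ps} states the problem. Section \ref{s:reg} proves the a priori estimate, and Section \ref{s:exist} deduces existence. Section \ref{s:non} constructs the counterexample, and Section \ref{s:conc} lists what remains open. Notation and standard facts are collected in Section \ref{s:app}.

\section{Problem setup}\label{s:ps}
An agent of cluster $\alpha$ has a state in $\T^d=\R^d/\mathbb Z^d$ which follows
$$dX_t=(\nabla b(t,\alpha,X_t)+{\bf a}_t)\,dt+dW_t,\qquad X_0\sim m_0(\alpha).$$
The agent minimizes
$$\mathbb E\int_0^T\Big(\frac12|{\bf a}_t|^2+F\big(t,\alpha,X_t,z(t,\alpha,X_t)\big)\Big)dt .$$
The optimal control is $-\nabla v$, where $v$ is the value function. The GMFG equations for $v$ and the density $\mu$ are therefore
\begin{equation}\label{eq:gmfg}
\left\{\begin{array}{l}
\partial_t v+\nabla b\cdot\nabla v-\frac12|\nabla v|^2+\frac12\Delta v+F(t,\alpha,x,z)=0,\\[2pt]
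\partial_t\mu=-\dv((\nabla b-\nabla v)\mu)+\frac12\Delta\mu,\\[2pt]
z(t,\alpha,x)=\int_0^1g(\alpha,\beta)\mu(t,\beta,x)\,d\beta,\\[2pt]
v(T,\alpha,x)=0,\qquad \mu(0,\alpha,x)=m_0(\alpha,x).
\end{array}\right.
\end{equation}
We allow $g$ to be nonsymmetric and to take values in $\R^\nu$, $\nu\ge1$.

\begin{definition}
A classical solution of \eqref{eq:gmfg} is a measurable pair $(v,\mu)$, $\mu\geq0$, such that for every $\alpha$ the functions $v(\alpha),\mu(\alpha)$ belong to $C^{1,2}([0,T]\times\T^d)$, the function $z(\alpha)$ is finite and continuous, and \eqref{eq:gmfg} holds pointwise. It is bounded if the $C^{1,2}$ norms are bounded in $\alpha$.
\end{definition}

\begin{proof}[Example]
The model cost is $F=|z|^\gamma$ with a scalar graphon $g\ge0$. For a second example, divide $[0,1]$ into equal intervals $I_1,\dots,I_\nu$, put $g_i(\alpha,\beta)=\nu1_{I_i}(\beta)$, and let $b,m_0,F$ be constant in $\alpha$ on each $I_i$. Then \eqref{eq:gmfg} is the MFG system of $\nu$ populations with general local costs $F_i(t,x,\mu_1,\dots,\mu_\nu)$.
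\end{proof}

\section{Some regularity results}\label{s:reg}
In this section we consider a measurable family $(u_\alpha,m_\alpha)_{\alpha\in[0,1]}$, bounded in $C^{1,2}$, in which each $m_\alpha(t)$ is a probability density and
\begin{equation}\label{eq:um}
\partial_tu_\alpha+\tfrac12\Delta u_\alpha-\tfrac12|\nabla u_\alpha|^2+V_\alpha=0,\qquad
\partial_tm_\alpha=\dv(m_\alpha\nabla u_\alpha)+\tfrac12\Delta m_\alpha .
\end{equation}
We assume that, for some $B\ge1$, some $\gamma\in[3,4)$ and some nonnegative measures $\pi_\alpha$ on $[0,1]$ of mass at most $B$,
\begin{equation}\label{eq:hyp}
0\le u_\alpha(T)\le B,\qquad m_\alpha(0)\le B,\qquad
0\le V_\alpha\le B\Big(1+\int m_\beta\,\pi_\alpha(d\beta)\Big)^\gamma .
\end{equation}
Our aim is to bound
$$M=1+\log B+\sup_{\alpha,x}u_\alpha(0,x).$$
Positive constants $c,C$ depend only on $d,T,\gamma,B$. We may suppose that $M$ exceeds any such constant, and $o(1)$ denotes a quantity which tends to zero as $M\to\infty$ at a rate depending only on $d,T,\gamma,B$. Functions on $\T^d$ are regarded as periodic functions on $\R^d$.

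\subsection{Local mass and action}
The functions $w=e^{-u_\alpha}$ and $\phi=m_\alpha/w$ satisfy
\begin{equation}\label{eq:hc}
\partial_tw+\tfrac12\Delta w=V_\alpha w,\qquad \partial_t\phi-\tfrac12\Delta\phi=-V_\alpha\phi .
\end{equation}
Since $V_\alpha\ge0$, the maximum principle gives
\begin{equation}\label{eq:max}
w\le1,\qquad \phi\le e^M,\qquad m_\alpha\le e^M,
\end{equation}
and $\phi>0$ for $t>0$. Define the current and the action density by
$$J_\alpha=\tfrac12(\phi\nabla w-w\nabla\phi),\qquad e_\alpha=\frac{|J_\alpha|^2+|\nabla m_\alpha|^2}{m_\alpha}.$$
Then $\partial_tm_\alpha+\dv J_\alpha=0$. The function $e_\alpha$ is bounded, because $|\nabla m|^2\le 2m\sup|D^2m|$ for $m\geq0$.

\begin{lemma}\label{l:energy}
For all $\alpha\in[0,1]$, $y\in\R^d$ and $t\in(0,T]$,
$$\sup_{s\le t}\ \avg_{B(y,\sqrt{Mt})}m_\alpha(s)\le C,\qquad
\int_0^t\avg_{B(y,\sqrt{Mt})}e_\alpha(s)\,ds\le CM .$$
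In particular, $\int_0^T\int_{\T^d}e_\alpha\le CM$.
\end{lemma}
\begin{proof}
We omit $\alpha$ and put $S=\log(\phi/w)$, so that $J=-\frac12m\nabla S$. By \eqref{eq:hc},
$$m\partial_tS=\tfrac12\Delta m-\nabla\phi\cdot\nabla w-2Vm,\qquad
\nabla\phi\cdot\nabla w=\frac{|\nabla m|^2-4|J|^2}{4m}.$$
Hence
\begin{equation}\label{eq:S}
\partial_t(mS)+\dv(SJ)=\tfrac12\Delta m-\frac{|\nabla m|^2}{4m}-\frac{|J|^2}{m}-2Vm\le\tfrac12\Delta m-\tfrac14e .
\end{equation}
By \eqref{eq:max}, $|S|\le2M+2(\log m)_-$. Thus $m|S|\le CM(1+m)$ and $mS^2\le CM^2(1+m)$.

Let $R=A\sqrt{Mt}$ with $A\ge1$, and let $\zeta$ be the probability density proportional to $\exp(-(1+|x-y|^2/R^2)^{1/2})$. Then $|\nabla\zeta|\le\zeta/R$ and $|\Delta\zeta|\le C\zeta/R^2$. Put $X=\sup_{s\le t}\int\zeta(1+m(s))$ and $Y=\int_0^t\int\zeta e$. Testing \eqref{eq:S} with $\zeta$ gives
$$Y\le C\big(MX+MR^{-1}\sqrt{tXY}+tR^{-2}X\big)\le C\big(MX+\sqrt{MXY}\big).$$
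So $Y\le CMX$, with $C$ independent of $A$. The continuity equation gives
$$X\le1+B+R^{-1}\sqrt{tXY}\le1+B+CX/A .$$
Choosing $A$ to be a large constant proves the two local bounds. The last assertion is the case $t=T$.
\end{proof}

From now on we fix $\alpha$, write $u=u_\alpha$, $V=V_\alpha$, and set
$$n=1+\int m_\beta\,\pi_\alpha(d\beta),\qquad J=\int J_\beta\,\pi_\alpha(d\beta),\qquad e=\int e_\beta\,\pi_\alpha(d\beta).$$
Lemma \ref{l:energy} also holds for $n$ and $e$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:crowd}
n\ge1,\qquad \partial_tn+\dv J=0,\qquad |J|^2+|\nabla n|^2\le ne,\qquad 0\le V\le Bn^\gamma .
\end{equation}
Lemmas \ref{l:weight} and \ref{l:window} use only \eqref{eq:crowd}, the equation of $u$ and their stated hypotheses. They do not use the period.

\subsection{A flow which avoids the crowd}
\begin{lemma}\label{l:weight}
Let $I$ be a time interval, $q\in\mathbb N$, $\lambda\ge2$ and $K\ge P$. Suppose that for all $y\in\R^d$,
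$$\sup_{t\in I}\int_{B(y,1)}n\le P,\qquad \int_I\int_{B(y,1)}e\le A .$$
Then there are bounded functions $\rho\in C^1$, $N\ge1$ and $G\ge0$ on $I\times\R^d$ with the following properties, in which the constants depend only on $d$ and $q$.
\begin{enumerate}
\item $c\le\rho N\le C$ and $\bar n\le CKN$, where $\bar n(x)=\avg_{B(x,\lambda^{-q})}n$.
\item $|\nabla\log\rho|\le CG$, and $|\int\psi\,\partial_t\rho|\le C\int G|\nabla\psi|$ for all $\psi\in W^{1,1}(\R^d)$.
\item For all $y\in\R^d$,
$$\sup_{t\in I}\int_{B(y,1)}(N-1)\le \frac{CP}K,\qquad
\int_I\int_{B(y,1)}G^2\Big(N+\frac nK\Big)\le\frac{C\lambda^{d+2}A}{K}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: averages.} Let $r_k=\lambda^{-k}$ for $0\le k\le q$, and let $\Phi_k$ be the probability density proportional to $(1+|x|^2/r_k^2)^{-d}$. For $f\ge0$ write $f_k=\Phi_k*f$. Call a function $k$-flat if its values at any two points within distance $r_k$ are comparable up to a constant. The form of the kernel shows that $|\nabla\Phi_k|\le C\Phi_k/r_k$, that $f_k$ is $k$-flat, that $f_{k+1}\le\lambda^df_k$, and that
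\begin{equation}\label{eq:avg}
\avg_{B(x,r_k)}f+\avg_{B(x,r_k)}f_i\le Cf_k(x)\qquad(i\ge k).
\end{equation}
For the second term, note that $\avg_{B(x,r_k)}\Phi_i$ is at most $Cr_k^{-d}$ everywhere, and at most $Cr_i^d|x|^{-2d}$ for $|x|>2r_k$. Define
$$N_k=1+\frac1K\sum_{i\le k}n_i,\qquad G_k=\Big(\frac1{KN_k}\sum_{i\le k}e_i\Big)^{1/2},\qquad H_k=\sum_{i\le k}G_i .$$
These functions are $k$-flat. By \eqref{eq:crowd}, both $|J|_i$ and $|\nabla n|_i$ are at most $\sqrt{n_ie_i}$. Therefore
\begin{equation}\label{eq:dN}
|\nabla\log N_k|\le G_k,\qquad|\partial_t\log N_k|\le CG_k/r_k,\qquad G_{k+1}\le C\lambda^{d/2}G_k .
\end{equation}
Put $N=N_q$ and $G=\lambda^{1+d/2}H_q$. By \eqref{eq:avg}, $\bar n\le CKN$ and $\avg_{B(x,r_k)}(N+n/K)\le CN_k(x)$. Since $G_k$ is $k$-flat,
$$\int_{B(y,1)}G_k^2\Big(N+\frac nK\Big)\le C\int_{B(y,2)}G_k^2N_k=\frac CK\sum_{i\le k}\int_{B(y,2)}e_i .$$
The functions $n_i,e_i$ are averages of translates of $n,e$, so (3) follows.

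\emph{Step 2: the flow.} Fix a smooth even probability density supported in the unit ball, and let $\omega_k$ be its rescaling to radius $r_k$. Define
$$\sigma_k=\omega_k*\frac1{N_{k+1}},\qquad\rho_0=1,\qquad
\rho_{k+1}=\frac1{N_{k+1}}\;\omega_k*\frac{\rho_k}{\sigma_k},\qquad\rho=\rho_q .$$
Since $N_{k+1}\ge N_k$, we have $\sigma_k\le C/N_k$. Jensen's inequality and \eqref{eq:avg} give $\sigma_k\ge1/(\omega_k*N_{k+1})\ge c/N_k$. Also $N_0\le C$, because $K\ge P$. By induction $c\le\rho_kN_k\le C$, which completes (1).

For $f>0$ we have $|\nabla\log(\omega_k*f)|(x)\le\sup_{B(x,r_k)}|\nabla\log f|$. Hence, by \eqref{eq:dN},
$$|\nabla\log\rho_{k+1}|(x)\le\sup_{B(x,r_k)}|\nabla\log\rho_k|+C\lambda^{d/2}G_k(x),$$
and by induction $|\nabla\log\rho_k|\le C\lambda^{d/2}H_k$.

\emph{Step 3: the time derivative.} Let
$$P_k(x,y)=\frac{\omega_k(x-y)}{\sigma_k(x)N_{k+1}(y)},\qquad P_k\psi(x)=\int P_k(x,y)\psi(y)\,dy .$$
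Then $P_k1=1$ and $\int\psi\rho_{k+1}=\int(P_k\psi)\rho_k$. The kernels $\nabla_xP_k$ and $\partial_tP_k$ have integral zero in $y$ and vanish for $|x-y|>r_k$. By Step 2 and \eqref{eq:dN},
$$|\nabla_xP_k|\le Cr_k^{-d-1},\qquad|\partial_tP_k|\le Cr_k^{-d-1}\lambda^{1+d/2}G_k(x).$$
The Poincar\'e inequality on $B(x,r_k)$ gives
$$|\nabla P_k\psi|(x)\le C\avg_{B(x,r_k)}|\nabla\psi|,\qquad
|(\partial_tP_k)\psi|(x)\le C\lambda^{1+d/2}G_k(x)\avg_{B(x,r_k)}|\nabla\psi| .$$
Insert these bounds in
$$\int\psi\,\partial_t\rho_{k+1}=\int(P_k\psi)\,\partial_t\rho_k+\int\rho_k\,(\partial_tP_k)\psi .$$
Since $\rho_k\le C$ and $H_k$ is $k$-flat, Fubini's theorem and induction give $|\int\psi\,\partial_t\rho_k|\le C\lambda^{1+d/2}\int H_k|\nabla\psi|$. This proves (2).
\end{proof}

\subsection{Propagation of upper bounds}
We first record two computations. For $D\ge2$ and a level $a\in\R$, let
$$\theta=f(u),\qquad f(s)=\big(1+e^{-(s-a)/D}\big)^{-1}.$$
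Since $f'\le1/(4D)$ and $|f''|\le f'/2$, we have $\partial_t\theta+\frac12\Delta\theta\ge D|\nabla\theta|^2-V/D$. So for a Lipschitz weight $\Psi\ge0$ which decays exponentially together with its derivatives,
\begin{equation}\label{eq:test}
\frac d{dt}\int\Psi\theta\ge D\int\Psi|\nabla\theta|^2-\frac1D\int\Psi V+\mathcal R,\qquad
\mathcal R=\int\theta\,\partial_t\Psi+\frac12\int\nabla\Psi\cdot\nabla\theta .
\end{equation}
The same holds with $\theta-1$ in place of $\theta$.

Next, fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $\Lambda=\Lambda(t)\ge1$ put
$$\eta=\chi(n/\Lambda),\qquad W=(e/\Lambda)^{1/2}1_{\{\Lambda\le n\le2\Lambda\}} .$$
On the set $\{\Lambda\le n\le2\Lambda\}$ we have $|J|+|\nabla n|\le C\Lambda W$. The continuity equation and an integration by parts give
\begin{equation}\label{eq:eta}
|\nabla\eta|\le CW,\qquad
\Big|\int\psi\,\partial_t(\eta^2)\Big|\le C\int\Big(\eta W|\nabla\psi|+W^2|\psi|+\frac{|\Lambda'|}{\Lambda^2}n|\psi|\Big).
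\end{equation}

We now fix
$$\varepsilon=\frac{4-\gamma}{3(7d+16)},\qquad\lambda=M^\varepsilon,\qquad\tau_*=\lambda^2/M .$$

\begin{lemma}\label{l:window}
Let $I=[s,s']$ have length $\tau\in[M^{-1},M^{-1/3}]$. Suppose that for all $y\in\R^d$,
$$\sup_{t\in I}\int_{B(y,1)}n\le C\lambda^d,\qquad\int_I\int_{B(y,1)}e\le C\lambda^{d+2}/\tau .$$
If $u(s')\le a$ on at least half of a unit ball, then $u(s)\le a+\lambda/\tau$ on that ball outside a set of measure $o(1)$.
\end{lemma}
\begin{proof}
Centre the ball at $0$. Let $\zeta(x)=\exp(-\sum_i|x_i|)$ and write $\langle f\rangle=\int\zeta f$. Put
$$K=\lambda^{2d+5},\qquad\Lambda=K/\tau,\qquad D=\lambda^{1/2}/\tau,\qquad q=\lceil2/\varepsilon\rceil+7d+17 .$$
Take $\rho,N,G$ from Lemma \ref{l:weight}, and let $\Psi=\rho\eta^2\zeta$. We have $\langle N-1\rangle+\langle n\rangle/\Lambda=o(1)$. Thus, at each time, $\Psi\le C\zeta$ everywhere, while $\eta=1$ and $\Psi\ge c\zeta$ outside a set of $\zeta$-measure $o(1)$. Moreover,
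\begin{equation}\label{eq:small}
\int_I\langle G^2N\rangle\le\frac C{\lambda\tau},\qquad
\int_I\Big\langle\frac{G^2n}\Lambda+W^2\Big\rangle\le\frac C\lambda,\qquad
\int_I\langle|\nabla n|\rangle\le C\lambda^{d+1}.
\end{equation}

\emph{Step 1: the remainder.} Apply Lemma \ref{l:weight}(2) with $\psi=\theta\eta^2\zeta$, and \eqref{eq:eta} with $\psi=\theta\rho\zeta$. Using $|\theta|\le1$ and $c/N\le\rho\le C$, we get
$$|\mathcal R|\le C\big\langle\sqrt\rho\,\eta|\nabla\theta|\,(G\sqrt N+W+1)+G+W+GW+W^2\big\rangle .$$
Since $n\ge\Lambda$ where $W\ne0$, we have $GW\le G^2n/\Lambda+W^2$. Young's inequality gives
$$|\mathcal R|\le\frac D2\int\Psi|\nabla\theta|^2+C\Big\langle\frac{G^2N+1}D+G+W+\frac{G^2n}\Lambda+W^2\Big\rangle .$$
By \eqref{eq:small} and the Cauchy-Schwarz inequality, the integral over $I$ of the last term is at most $C\lambda^{-1/2}$.

\emph{Step 2: the running cost.} By Lemma \ref{l:weight}(1), $\rho n\le CK+C|n-\bar n|$. Also $\langle|n-\bar n|\rangle\le C\lambda^{-q}\langle|\nabla n|\rangle$, and $n\le2\Lambda$ where $\eta\ne0$. Hence
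\begin{align*}
\frac1D\int_I\int\Psi V&\le C\tau\Lambda^{\gamma-2}\int_I\big\langle Kn+\Lambda|n-\bar n|\big\rangle\\
&\le CK^3\lambda^d\tau^{4-\gamma}+CK^3\tau^{-2}\lambda^{d+1-q}\le C/\lambda .
\end{align*}
The last inequality is where $\gamma<4$ is needed: it uses $\tau^{4-\gamma}\le\lambda^{-7d-16}$. We conclude from \eqref{eq:test} that, for $t\le t'$ in $I$,
\begin{equation}\label{eq:mono}
\int\Psi\theta\,\Big|_{t}+\frac D2\int_t^{t'}\!\!\int\Psi|\nabla\theta|^2\le\int\Psi\theta\,\Big|_{t'}+o(1).
\end{equation}
This holds uniformly in the level, and also for $\theta-1$.

\emph{Step 3: mixing.} Let $\theta_1,\theta_2,\theta_3$ correspond to the levels $a$, $a+\lambda/(2\tau)$ and $a+\lambda/\tau$. Consecutive levels differ by $\lambda^{1/2}D/2$. By \eqref{eq:mono}, $\int_I\int\Psi|\nabla\theta_2|^2\le C/D$. Since $\langle1/\rho\rangle\le C$ and $|\nabla\eta|\le C|\nabla n|/\Lambda$,
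$$\frac1\tau\int_I\langle|\nabla(\eta\theta_2)|\rangle\le\frac C{\sqrt{D\tau}}+\frac{C\lambda^{d+1}}{\tau\Lambda}=o(1).$$
The measure $\zeta\,dx$ satisfies the $L^1$ Poincar\'e inequality \cite{BH97}. So there are a time $t\in I$ and a number $\bar\theta$ with $\langle|\theta_2(t)-\bar\theta|\rangle=o(1)$.

Suppose that $\bar\theta\ge1/2$. Then $\theta_2(t)\ge1/3$ outside a set of $\zeta$-measure $o(1)$, and so $\langle1-\theta_1(t)\rangle=o(1)$. Applying \eqref{eq:mono} to $\theta_1-1$ on $[t,s']$ gives $\int\Psi(1-\theta_1)|_{s'}=o(1)$. This is impossible, because $\theta_1(s')\le1/2$ on half of the ball.

Hence $\bar\theta<1/2$, and in the same way $\langle\theta_3(t)\rangle=o(1)$. Applying \eqref{eq:mono} to $\theta_3$ on $[s,t]$ gives $\int\Psi\theta_3|_s=o(1)$. Since $\theta_3\ge1/2$ where $u\ge a+\lambda/\tau$, the lemma follows.
\end{proof}

The next lemma turns a bound on half of a small ball into a pointwise bound at time zero.

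\begin{lemma}\label{l:initial}
Let $0<t_0\le M^{-4d-16}$ and $\ell=(t_0/\tau_*)^{1/2}$. If $u(t_0)\le a$ on at least half of $B(y,\ell)$, then $u(0,y)\le a+\lambda/\tau_*$.
\end{lemma}
\begin{proof}
Let $p(t,\cdot)$ be the Gaussian density with mean $y+t\xi$ and covariance $t$ times the identity. Since $\ell\ge\sqrt{t_0}$, averaging over $|\xi|\le\ell/t_0$ shows that, for some such $\xi$, the set $\{u(t_0)\le a\}$ has $p(t_0)$-measure at least $c$. Fix this $\xi$, and note that $t_0|\xi|^2\le1/\tau_*\le M$.

We use \eqref{eq:test} with the level $a$ and with $D=\lambda^{1/2}/\tau_*$, $\Lambda(t)=t^{-1/8}$, $\Psi=p\eta^2$. Since $\partial_tp=\frac12\Delta p-\xi\cdot\nabla p$,
$$\mathcal R=\int\theta p\,\partial_t(\eta^2)+\int p\,\xi\cdot\nabla(\theta\eta^2)+\frac12\int\nabla(\eta^2)\cdot(p\nabla\theta-\theta\nabla p).$$
By \eqref{eq:eta} and Young's inequality, and because $n\geq\Lambda$ where $W\neq0$,
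$$|\mathcal R|\le D\int\Psi|\nabla\theta|^2+\frac{C|\xi|^2}D+\frac C\Lambda\int p\Big(e+n\big(|\xi|^2+|\nabla\log p|^2+t^{-1}\big)\Big).$$
For $t\le t_0$ we have $t|\xi|\le\sqrt{Mt}$, so the last term is at most
$$Ct^{1/8}\int t^{-d/2}e^{-|x-y|/\sqrt{Mt}}\Big(e+\frac Mtn\Big)dx .$$
By Lemma \ref{l:energy}, its integral over $[t'/2,t']$ is at most $C(t')^{1/8}M^{1+d/2}$. Summing over $t'=2^{-j}t_0$ gives at most $C/M$. Moreover $t_0|\xi|^2/D\le\lambda^{-1/2}$ and $\int\Psi V\le C\Lambda^4=Ct^{-1/2}$.

Since $n$ is bounded, $\eta=1$ for small $t$. Integrating \eqref{eq:test} over $(0,t_0)$ therefore yields
$$\theta(0,y)\le\int p(t_0)\theta(t_0)+o(1)\le1-c/2+o(1).$$
Thus $u(0,y)\le a+CD\le a+\lambda/\tau_*$.
\end{proof}

\subsection{Summary: a uniform bound on the densities}
\begin{theorem}\label{t:apriori}
Let a family which is bounded in $C^{1,2}$ satisfy \eqref{eq:um} and \eqref{eq:hyp}, with $0\le\gamma<4$. Then $m_\alpha\le C$ for all $\alpha$, where $C$ depends only on $d,T,\gamma,B$.
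\end{theorem}
\begin{proof}
We may assume $\gamma\ge3$. By \eqref{eq:max} it is enough to bound $M$. Fix $\alpha$ and $y$. Let $t_0$ be the largest number of the form $2^{-j}T$ not exceeding $M^{-4d-16}$. Divide $[t_0,T]$ into the $O(\log M)$ intervals $[2^{-j-1}T,2^{-j}T]$. We refine this partition and assign a radius to each piece.

\emph{Short intervals.} An interval $I=[t/2,t]$ with $|I|\le\tau_*$ is left whole and gets the radius $\ell=(|I|/\tau_*)^{1/2}\le1$. Rescale space by $\ell$ and time by $\ell^2$. This multiplies $J$ by $\ell$, and $e,V$ by $\ell^2$, so it preserves \eqref{eq:crowd} and the equation of $u$. Since $\sqrt{Mt}=\sqrt2\lambda\ell$, Lemma \ref{l:energy} gives the hypotheses of Lemma \ref{l:window} with $\tau=\tau_*$. The sum of $1/\tau$ over these intervals is at most $CM\lambda^{-2}\log M$.

\emph{Long intervals.} Put $E(I)=\int_I\int_{\T^d}e$, and choose a constant $C_1$ with $E([0,T])\le C_1M$. Starting from each remaining interval, bisect a piece $I$ as long as
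$$|I|>M^{-1/3}\qquad\text{or}\qquad E(I)>C_1\lambda^2/|I| .$$
No piece of length at most $\tau_*$ is bisected. The final pieces get radius $1$, and they satisfy the hypotheses of Lemma \ref{l:window} with $\tau=|I|$.

We bound the sum of $1/|I|$ over these pieces. Intervals which were never bisected contribute at most $2/\tau_*$. Pieces whose parent is longer than $M^{-1/3}$ contribute at most $CM^{2/3}$. Every other piece has a parent $I'$ with $1/|I|\le2E(I')/(C_1\lambda^2)$, and each time lies in $O(\log M)$ parents. So the sum is again at most $CM\lambda^{-2}\log M$.

\emph{Conclusion.} Going backward from $T$, the radii do not increase, and they shrink by at most a factor $\sqrt2$ at each step. Hence, for balls centred at $y$, the conclusion of Lemma \ref{l:window} on one piece gives its hypothesis on the next. We start from $u(T)\le B$ and finish with Lemma \ref{l:initial}, obtaining
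$$u_\alpha(0,y)\le B+C\lambda^{-1}M\log M .$$
Taking the supremum over $\alpha$ and $y$ gives $M\le C+CM^{1-\varepsilon}\log M$. Thus $M\le C$.
\end{proof}

\section{Existence}\label{s:exist}
\subsection{Assumptions}
All data are Borel measurable. No continuity in $\alpha$ is required.

\begin{assumption}\label{a:1}
The functions $b(\alpha)$ are bounded in $C^3([0,T]\times\T^d)$, and the $m_0(\alpha)$ are probability densities bounded in $C^3(\T^d)$. The graphon has bounded degrees, that is, $\sup_\alpha\int_0^1|g(\alpha,\beta)|\,d\beta<\infty$.
\end{assumption}

\begin{assumption}\label{a:2}
The cost $F$ is Lipschitz in $(t,x,z)$ on bounded sets, uniformly in $\alpha$. For some constants $C_F,\gamma\geq0$,
$$-C_F\le F(t,\alpha,x,z)\le C_F(1+|z|^\gamma).$$
\end{assumption}

\subsection{Existence by a fixed point argument}
\begin{theorem}\label{t:exist}
Let A\ref{a:1} and A\ref{a:2} hold with $\gamma<4$. Then, for every $d\ge1$ and $T>0$, the system \eqref{eq:gmfg} has a bounded classical solution.
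\end{theorem}
\begin{proof}
First replace $F$ by $F_H=\min(F,H)$, where $H>0$. For a constant $C_0$ put
$$u=v-b+C_0(1+T-t),\qquad V=F_H(t,\alpha,x,z)+\partial_tb+\tfrac12|\nabla b|^2+\tfrac12\Delta b+C_0 .$$
The differential equations in \eqref{eq:gmfg} become \eqref{eq:um}, with $m_\alpha=\mu(\alpha)$. We choose $C_0$, independently of $H$, so that $V\ge0$ and $u(T)\ge0$.

Given a continuous $z(\alpha)$, solve \eqref{eq:hc} with $w(T)=e^{b(T,\alpha)-C_0}$ and $\phi(0)=m_0(\alpha)/w(0)$. Since $V$ is bounded, $w$ is bounded away from zero. By (F1) of Section \ref{s:app}, the density $w\phi$ lies in the set $\mathcal C$ of flows of probability densities with $C^{1/4,1/2}$ norm at most $R$, where $R$ does not depend on $\alpha$ or $z$. It depends continuously on $z(\alpha)$ in the uniform norm.

Let $\mathcal K$ be the set of measurable maps $[0,1]\to\mathcal C$, modulo null sets. As in \cite{CCGL22, LS23}, we use a weak topology in the cluster variable. The set $\mathcal K$ is convex, closed and bounded in $L^2([0,1]\times[0,T]\times\T^d)$, so it is compact and metrizable in the weak topology. The construction above defines a map $\mu\mapsto z\mapsto w\phi$ of $\mathcal K$ into itself.

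Suppose that $\mu^i\to\mu$ weakly in $\mathcal K$. The $\mu^i$ are uniformly bounded and $g(\alpha,\cdot)\in L^1$. So for each $\alpha$ we have $z^i(\alpha)\to z(\alpha)$ weakly, and then uniformly by equicontinuity. The images of the $\mu^i$ therefore converge uniformly for each $\alpha$, and hence in $L^2$. The Schauder-Tychonoff theorem gives a fixed point. We choose the representative which equals its image for every $\alpha$.

At the fixed point, the $V_\alpha$ are bounded in $C^{1/4,1/2}$. By (F1), we have a bounded classical solution for the cost $F_H$. It satisfies \eqref{eq:hyp} with $\pi_\alpha(d\beta)=|g(\alpha,\beta)|d\beta$ and with $B$ independent of $H$. Theorem \ref{t:apriori} bounds $\mu$, and hence $z$, independently of $H$. For large $H$ the truncation is inactive.
\end{proof}

The second example of Section \ref{s:ps} gives the following special case.

\begin{corollary}
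Consider the system of finitely many populations with locally Lipschitz costs $F_i(t,x,\mu_1,\dots,\mu_\nu)$ which are bounded below and have growth $\gamma<4$. For $C^3$ data $b_i,m_{0,i}$, it has a classical solution in every dimension and on every horizon.
\end{corollary}

\section{Nonexistence above the critical exponent}\label{s:non}
We construct infinitely many groups of clusters. Each generation of groups forms thin dense walls in space-time, and these walls force the next generation to form thinner and faster ones.

The notation of this section is independent of Section \ref{s:reg}. Fix $\gamma>4$. Choose $\kappa>0$ with $4+2\kappa<\gamma$, and an integer $q\ge2$ such that $p=2^{1/q}$ satisfies $p^2<1+\kappa$. Put
$$L=8q+4,\qquad h(r)=r^{-4-2\kappa}.$$
We shift time so that the horizon is $[-T/2,T/2]$. On $\T$ we write $|x|$ for the distance to $0$, and we put $Z(x)=1+|x|$. Constants depend only on $T,\kappa,q$.

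For a bounded potential $U\ge0$ on $[-T/2,T/2]\times\T$, let $m[U]=w\phi$ be the density obtained from \eqref{eq:hc} with $V=U$, zero terminal cost and uniform initial density. By the Feynman-Kac formula, $m[U](t)$ is the density of $X_t$ under
\begin{equation}\label{eq:Q}
d\mathbb Q=\frac{\exp(-\int U(t,X_t)\,dt)}{w(-T/2,X_{-T/2})}\,d\mathbb P ,
\end{equation}
where $\mathbb P$ is the law of Brownian motion on $\T$ with uniform initial state.

\subsection{Forcing a cluster along a segment}
Let $a>0$ be small, $\tau'=a^p$ and $\tau=a^{p^2}$. Let $\sigma:[s_0,s_1]\to\R$ be affine, write $x_i=\sigma(s_i)$, and suppose that
\begin{equation}\label{eq:seg}
[s_0,s_1]\subset[-3\tau,3\tau],\qquad s_1-s_0\ge\tau/L,\qquad|x_1-x_0|\le1/4 ,
\end{equation}
the last distance being measured in $\R$. Define the gate potential $U^g=h(a)1_{H_0\cup H_1}$, where
\begin{align*}
H_0&=\{|t+\tau'Z(x)|\le a\tau',\ |x-x_0|\ge\tfrac a8\}\cup\{-2\tau'\le t\le s_0,\ \tfrac a4\le|x-x_0|\le\tfrac a2\},\\
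H_1&=\{|t-\tau'Z(x)|\le a\tau',\ |x-x_1|\ge\tfrac a8\}\cup\{s_1\le t\le2\tau',\ \tfrac a4\le|x-x_1|\le\tfrac a2\}.
\end{align*}
Each $H_i$ is a barrier around the circle with one opening, together with a corridor joining the opening to an end of $\sigma$.

We also define a channel potential $U^c$ and a width $\hat r$, in one of two ways.
\begin{itemize}
\item \emph{Free case:} $U^c=0$ and $\hat r=\sqrt\tau$.
\item \emph{Confined case:} for some $r\in[a,\sqrt\tau]$, put $\hat r=r^p$. For $t\in[s_0,s_1]$ and $y=|x-\sigma(t)|$, let $U^c=y^2/(2\hat r^4)$ if $y<r$, and $U^c=h(r)$ if $r\le y\le2r$. Let $U^c=0$ elsewhere.
\end{itemize}
In the confined case $(2r)^2/(2\hat r^4)\le h(r)$ for small $a$, since $4p-2<4$.

\begin{lemma}\label{l:beam}
There is $c>0$ such that, for all sufficiently small $a$,
$$m[U^g+U^c](t,x)\ge c/\hat r\quad\text{if}\quad s_0+\frac\tau{2L}\le t\le s_1-\frac\tau{2L},\quad|x-\sigma(t)|\le4\hat r .$$
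This remains true if $U^g$ and $U^c$ are mollified at a sufficiently small scale.
\end{lemma}
\begin{proof}
Write $U=U^g+U^c$. We use (F2) and (F3) of Section \ref{s:app}.

\emph{Step 1: the normalization.} Consider the curve on $[-2\tau',2\tau']$ which stays at $x_0$, then follows $\sigma$, and then stays at $x_1$. From any initial state, Brownian motion remains within $a/16$ of this curve with probability at least $ca\exp(-C\tau'/a^2-C/\tau)$. Such paths avoid $H_0\cup H_1$. In the confined case they satisfy
$$\int U^c\,dt\le C\tau a^2/\hat r^4\le Ca^{p^2+2-4p}\le C/\tau,$$
because $p^2+2-4p\ge-p^2$. Hence in both cases $w(-T/2,\cdot)\ge e^{-C/\tau}$.

\emph{Step 2: the gates.} Let $\vartheta=a^{3+\kappa}$. Call a path tame if it moves by at most $a/8$ in each time interval of length $\vartheta$, and spends less time than $\vartheta$ in $H_0\cup H_1$. We have $h(a)\vartheta=a^2/\vartheta=a^{-1-\kappa}$. By \eqref{eq:Q} and Step 1,
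$$\mathbb Q(\text{not tame})\le C\vartheta^{-1}\exp(C/\tau-ca^{-1-\kappa})\le1/2,$$
where we used $p^2<1+\kappa$.

Take a tame path. By continuity there is $t_*$ with $t_*+\tau'Z(X_{t_*})=0$. On $[t_*,t_*+\vartheta]$ we have $|t+\tau'Z(X_t)|\le\vartheta+a\tau'/8\le a\tau'$. So $|X_t-x_0|<a/8$ at some time in this interval, and this time lies in $[-2\tau',s_0)$. Suppose that $|X_t-x_0|$ afterwards reached $a/2$, for the first time at $t''\le s_0$. Then the path would lie in $H_0$ throughout $[t''-\vartheta,t'']$, which is excluded. The same argument applies to $H_1$ with time reversed. Thus, with $\mathbb Q$-probability at least $1/2$,
$$|X_{s_0}-x_0|\le a/2,\qquad|X_{s_1}-x_1|\le a/2 .$$

\emph{Step 3: the bridge.} Condition on two such endpoints. On $[s_0,s_1]$ the path is then a Brownian bridge on $\T$, weighted by $\exp(-\int U^c)$. Lift $Y=X-\sigma$ to $\R$, with $Y_{s_0}=y_0$ and $Y_{s_1}\in y_1+\mathbb Z$, where $|y_0|,|y_1|\le a/2$. The unweighted law of $Y$ is a mixture of real Brownian bridges ending at the points $y_1+k$. By \eqref{eq:seg}, those with $k\ne0$ have total weight at most $Ce^{-c/\tau}$.

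In the free case, at the times in the statement, the bridge with $k=0$ has variance comparable to $\tau$ and mean of modulus at most $a\le\sqrt\tau$. This gives the bound.

In the confined case let $\omega=\hat r^{-2}$, and let $Z_*$ be the expectation of $\exp(-\frac12\omega^2\int Y^2)$ under the bridge with $k=0$. Since $r^2\le\tau\le\hat r$,
$$r^{2-2p}\le\omega\tau\le r^{-p},\qquad Z_*\ge\exp(-Cr^{-p}).$$
We claim that the normalizing constant of the weighted bridge is at most $2Z_*$. Paths with $k=0$ and $\sup|Y|<2r$ contribute at most $Z_*$. A path with $k=0$ which reaches $|Y|=2r$ either spends time $r^{3+\kappa}$ where $U^c=h(r)$, or moves by $r$ within that time. These paths contribute at most $Cr^{-3-\kappa}\exp(-cr^{-1-\kappa})$. Paths with $k\ne0$ contribute at most $Ce^{-c/\tau}$. The last two terms are negligible compared with $Z_*$, because $r^{-p}\ll r^{-1-\kappa}$ and $r^{-p}\le a^{-p}\ll1/\tau$. This proves the claim.

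Let $\mathbb O$ be the Ornstein-Uhlenbeck bridge of (F3), and let $o_t$ be the density of $Y_t$ under $\mathbb O$. By the claim, the conditional density of $X_t$ at $\sigma(t)+y$ is at least
$$\tfrac14\,o_t(y)\;\mathbb O\big(\sup|Y|<r\ \big|\ Y_t=y\big).$$
At the times in the statement, $o_t$ is Gaussian with variance comparable to $\hat r^2$ and mean of modulus at most $Cre^{-c\omega\tau}\le\hat r$. So $o_t(y)\ge c/\hat r$ for $|y|\le4\hat r$. Given $Y_t=y$, the two halves of the path are Ornstein-Uhlenbeck bridges with endpoints in $[-r/2,r/2]$. Their means stay in this interval, and the expected supremum of their fluctuations is at most $C\hat r\sqrt{\log(1/\hat r)}\ll r$. The conditional probability above is therefore at least $1/2$, and the bound follows.

Finally, the mollified potentials converge to $U$ boundedly and in $L^2$. By (F1) their densities converge uniformly, so the bound persists after halving $c$.
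\end{proof}

\subsection{The counterexample}
\begin{theorem}\label{t:non}
Let $\gamma>4$, $d\ge1$ and $T>0$, and take $g\equiv1$, $b\equiv0$, $m_0\equiv1$. There is a function $F(t,\alpha,x,z)$, infinitely smooth in all variables and nondecreasing in $z$, with
$$0\le F\le C(1+|z|^\gamma),$$
for which \eqref{eq:gmfg} has no classical solution, bounded or not.
\end{theorem}
\begin{proof}
All potentials below depend only on the first coordinate of $x$. For such a potential the density is the one-dimensional density $m[U]$, so the argument is the same in every dimension. We write it for $d=1$.

\emph{Step 1: the groups.} For small $\delta>0$ put $\delta_k=\delta^{p^k}$, $k\in\mathbb Z$, and $\tau_j=\delta_{j+1}$. Note that $\sqrt{\tau_j}=\delta_{j+1-q}$. Generation $j\ge1$ has $3L$ base segments:
\begin{itemize}
\item the $L$ segments $\{x=i/L,\ |t|\le2\tau_j\}$;
\item the $2L$ pieces of the curves $t=\pm\tau_jZ(x)$ over the intervals $[i/L,(i+1)/L]$.
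\end{itemize}
For a base segment $\sigma$, let $\sigma^l$ be its prolongation by the time $l\tau_j/L$ at both ends. For $l=1,\dots,q$, the segment $\sigma^l$ satisfies \eqref{eq:seg} with $\tau=\tau_j$, and its endpoints have positions in $L^{-1}\mathbb Z$.

To each group $(j,\sigma,l)$, $1\le l\le q$, we attach the potentials of Lemma \ref{l:beam} for the segment $\sigma^l$, with
$$a=\delta_{j-1},\qquad\tau'=\tau_{j-1},\qquad\tau=\tau_j .$$
We use the free case for $l=q$, and the confined case with $r=\delta_{j-l}$ for $l<q$. In both cases $\hat r=\delta_{j+1-l}$. The lemma bounds the density below by $c/\delta_{j+1-l}$ on the tube $\Omega(j,\sigma,l)$ of spatial radius $4\delta_{j+1-l}$ around $\sigma^{l-1/2}$. The supports of the potentials are compact and satisfy:
\begin{enumerate}
\item[(a)] for $l<q$, the channel potential of $(j,\sigma,l)$ is supported in the interior of $\Omega(j,\sigma,l+1)$;
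\item[(b)] for $j\ge2$, each gate potential of generation $j$ is supported in the interior of $\bigcup_{\sigma'}\Omega(j-1,\sigma',1)$.
\end{enumerate}
Indeed, the channel potential has radius $2\delta_{j-l}$ around $\sigma^l$. The sets $H_0,H_1$ lie within spatial distance $a$ of the base segments of generation $j-1$ prolonged by the time $a\tau_{j-1}$. We mollify each potential so little that (a), (b) and the density bounds remain true.

\emph{Step 2: the cost.} Give each group of generation $j$ a closed interval of clusters of length $c2^{-j}$, and a smooth function $\psi:[0,1]\to[0,1]$ equal to $1$ on that interval. Each generation has $3Lq$ groups, so the functions $\psi$ can be given disjoint supports. Since $4+2\kappa<\gamma$, we can take $\delta$ so small that
\begin{equation}\label{eq:thr}
c2^{-j}\cdot c/\delta_k\ge h(\delta_k)^{1/\gamma}\qquad\text{for all }j\ge1,\ k\ge j+1-q .
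\end{equation}
Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Summing over all groups, define
$$F=\sum\psi(\alpha)\Big[U^g(t,x)\,\chi\big(z\,h(a)^{-1/\gamma}\big)+U^c(t,x)\,\chi\big(z\,h(r)^{-1/\gamma}\big)\Big],$$
except that the gate potentials of generation $1$ carry no factor $\chi$. In the free case the second term is absent.

On a bounded range of $z$ only finitely many terms are nonzero, so $F$ is smooth. It is nondecreasing in $z$. Since $U^g\le h(a)$ and $U^c\le h(r)$, we have $0\le F\le h(\delta_0)+2(2|z|)^\gamma$.

\emph{Step 3: the contradiction.} Suppose that a classical solution exists. Here $z=\int_0^1\mu(\beta)\,d\beta$. We claim that, for every group,
$$z\ge h(\delta_{j+1-l})^{1/\gamma}\qquad\text{on }\Omega(j,\sigma,l).$$
We argue by increasing $j$ and, within a generation, by decreasing $l$. By (a), (b) and the claim for the preceding groups, each factor $\chi$ of the present group equals $1$ on the support of its potential. So every cluster in its interval has running cost exactly $U^g+U^c$, and density $m[U^g+U^c]$. Integrating the density bound over that interval and using \eqref{eq:thr} proves the claim.

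The point $(t,x)=(0,0)$ lies on a base segment of every generation. Hence $z(0,0)\ge h(\delta_j)^{1/\gamma}$ for every $j$, which contradicts the finiteness of $z$.
\end{proof}

\section{Concluding remarks}\label{s:conc}
Theorems \ref{t:exist} and \ref{t:non} show that four is the critical exponent for the class of games described by A\ref{a:1} and A\ref{a:2}. In particular, the absence of a growth restriction for one population \cite{CLLP12} does not extend to networks. We do not settle the case $\gamma=4$. The counterexample uses infinitely many different cluster costs, so it does not show that four is optimal for finitely many populations or for the particular cost $|z|^\gamma$.

The measures $\pi_\alpha$ in Theorem \ref{t:apriori} are arbitrary. The a priori bound therefore also covers costs which depend on the density of the agent's own cluster, although the fixed point argument for a continuum of clusters does not. The quadratic control cost enters through \eqref{eq:max} and Lemma \ref{l:energy}, and the critical exponent for other Hamiltonians remains to be found.

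\section{Appendix}\label{s:app}
We write $B(y,r)$ for a Euclidean ball and $\avg_Ef=|E|^{-1}\int_Ef$. The space $C^{1,2}$ consists of functions with one continuous derivative in $t$ and two in $x$, and $C^{s/2,s}$ is the usual parabolic H\"older space. The following standard facts were used.

\smallskip
\noindent(F1) Consider $\partial_t\phi=\frac12\Delta\phi-V\phi$ on $[0,T]\times\T^d$, with $V$ bounded and $\phi(0)\in C^{1/2}$. By Duhamel's formula, the $C^{1/4,1/2}$ norm of $\phi$ is bounded in terms of $\sup|V|$ and the norm of $\phi(0)$. Also, $\phi$ depends continuously on $(\phi(0),V)$ in the uniform norm. For $d=1$, bounded convergence of $V$ in $L^2$ is enough, since the heat kernel is square integrable in $(t,x)$. If $V\in C^{1/4,1/2}$ and $\phi(0)\in C^{5/2}$, then $\phi\in C^{5/4,5/2}$, with a bound in terms of these norms \cite[Theorem IV.5.1]{LSU68}. The same statements hold for the backward equation.

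\smallskip
\noindent(F2) For a real Brownian motion $W$, an absolutely continuous $f$ with $f(0)=0$, and $0<\vartheta\le t\le T$,
\begin{gather*}
\mathbb P\Big(\sup_{[0,t]}|W-f|\le r\Big)\ge c\exp\Big(-\frac{Ct}{r^2}-\frac12\int_0^t|f'|^2\Big),\\
\mathbb P\Big(\sup_{s,s'\le t,\ |s-s'|\le\vartheta}|W_s-W_{s'}|\ge r\Big)\le\frac C\vartheta e^{-cr^2/\vartheta}.
\end{gather*}
The second bound also holds for a Brownian bridge on $[0,t]$ whose mean has slope of modulus at most $r/(2\vartheta)$.

\smallskip
\noindent(F3) Weight the Brownian bridge from $y_0$ to $y_1$ on $[0,\Delta]$ by $\exp(-\frac12\omega^2\int Y^2)$, where $\omega\Delta\ge2$. By Mehler's formula, the total weight is at least $\exp(-C\omega(\Delta+y_0^2+y_1^2))$. The normalized law is the Ornstein-Uhlenbeck bridge, a Gaussian Markov process with mean and variance
$$\frac{y_0\sinh\omega(\Delta-t)+y_1\sinh\omega t}{\sinh\omega\Delta},\qquad
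\frac{\sinh\omega t\;\sinh\omega(\Delta-t)}{\omega\sinh\omega\Delta}.$$
It satisfies $\mathbb E\sup_t|Y_t-\mathbb EY_t|\le C(\omega^{-1}\log(\omega\Delta))^{1/2}$.

\begin{thebibliography}{99}

\bibitem{ABC17} Y.~Achdou, M.~Bardi and M.~Cirant.
Mean field games models of segregation.
{\em Math. Models Methods Appl. Sci.}, 27:75--113, 2017.

\bibitem{BH97} S.~G. Bobkov and C.~Houdr\'e.
Isoperimetric constants for product probability measures.
{\em Ann. Probab.}, 25:184--205, 1997.

\bibitem{CHHJS} P.~E. Caines, D.~Ho, M.~Huang, J.~Jian and Q.~Song.
On the graphon mean field game equations: individual agent affine dynamics and mean field dependent performance functions.
arXiv:2009.12144.

\bibitem{CH21} P.~E. Caines and M.~Huang.
Graphon mean field games and their equations.
{\em SIAM J. Control Optim.}, 59:4373--4399, 2021.

\bibitem{CLLP12} P.~Cardaliaguet, J.-M. Lasry, P.-L. Lions and A.~Porretta.
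Long time average of mean field games.
{\em Netw. Heterog. Media}, 7:279--301, 2012.

\bibitem{CCGL22} R.~Carmona, D.~Cooney, C.~Graves and M.~Lauri\`ere.
Stochastic graphon games: I. The static case.
{\em Math. Oper. Res.}, 47, 2022; arXiv:1911.10664.

\bibitem{CGP16} Y.~Chen, T.~T. Georgiou and M.~Pavon.
On the relation between optimal transport and Schr\"odinger bridges: a stochastic control viewpoint.
{\em J. Optim. Theory Appl.}, 169:671--691, 2016.

\bibitem{CG21} M.~Cirant and A.~Goffi.
Maximal $L^q$-regularity for parabolic Hamilton-Jacobi equations and applications to mean field games.
{\em Ann. PDE}, 7, 2021; arXiv:2007.14873.

\bibitem{CR80} R.~R. Coifman and R.~Rochberg.
Another characterization of BMO.
{\em Proc. Amer. Math. Soc.}, 79:249--254, 1980.

\bibitem{DN24} L.~De Pascale and L.~Nenna.
A variational formulation of a multi-population mean field games with non-local interactions.
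arXiv:2408.03118.

\bibitem{Dj26} M.~F. Djete.
Non-exchangeable mean field games with moderate interactions and common noise.
arXiv:2605.14901.

\bibitem{GPS15} D.~A. Gomes, E.~Pimentel and H.~S\'anchez-Morgado.
Time dependent mean-field games in the subquadratic case.
{\em Comm. Partial Differential Equations}, 40:40--76, 2015.

\bibitem{Gu12} O.~Gu\'eant.
Mean field games equations with quadratic Hamiltonian: a specific approach.
{\em Math. Models Methods Appl. Sci.}, 22:1250022, 2012.

\bibitem{HMC06} M.~Huang, R.~P. Malham\'e and P.~E. Caines.
Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle.
{\em Commun. Inf. Syst.}, 6:221--251, 2006.

\bibitem{LW11} A.~Lachapelle and M.-T. Wolfram.
On a mean field game approach modeling congestion and aversion in pedestrian crowds.
{\em Transp. Res. Part B}, 45:1572--1589, 2011.

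\bibitem{LS23} D.~Lacker and A.~Soret.
A label-state formulation of stochastic graphon games and approximate equilibria on large networks.
{\em Math. Oper. Res.}, 48, 2023; arXiv:2204.09642.

\bibitem{LSU68} O.~A. Lady\v zenskaja, V.~A. Solonnikov and N.~N. Ural'ceva.
{\em Linear and Quasilinear Equations of Parabolic Type}.
American Mathematical Society, 1968.

\bibitem{LL07} J.-M. Lasry and P.-L. Lions.
Mean field games.
{\em Japan. J. Math.}, 2:229--260, 2007.

\bibitem{Mo64} J.~Moser.
A Harnack inequality for parabolic differential equations.
{\em Comm. Pure Appl. Math.}, 17:101--134, 1964.

\bibitem{Po15} A.~Porretta.
Weak solutions to Fokker-Planck equations and mean field games.
{\em Arch. Ration. Mech. Anal.}, 216:1--62, 2015.

\end{thebibliography}
\end{document}
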